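# Policy Cycles with Asymmetric Counterfactual Utilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** An asymmetric counterfactual utility weights the harm that a new treatment causes λ times as heavily as the benefit that it brings. Harm is measured against the standard of care, and a treatment that is adopted becomes the next standard of care. We ask how large λ must be before a series of such decisions can no longer return to where it began, or end with every patient worse off. For binary outcomes, λ ≥ 1 is enough. For general ordered outcomes, no finite λ protects an oracle who knows the joint distribution of the potential outcomes. We show that minimax policies, which use only the marginal distributions, do have finite thresholds. Over all monotone and subadditive measures of benefit and harm, the exact threshold is 1+√2 for the minimax loss policy relative to the standard of care, and 4 for the minimax regret policy. If patients helped and harmed are simply counted, the thresholds are 1 and 3. We also find the exact thresholds for every Hurwicz criterion, for the stochastic minimax regret policy, and for the policy that assumes independent potential outcomes. The guarantees can be lost by sharpening the bounds with a single binary covariate that the policy does not use.

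## 1 Introduction

The money pump of Davidson, McKinsey and Suppes (1955) has a clinical version:

> A committee replaces the standard of care only when the benefits of a new drug outweigh its harms, and it gives extra weight to the harms. Four new drugs pass this test in turn, each against its predecessor. Someone then compares the last drug with the original treatment, and finds that it is worse for every patient.

Was the committee not cautious enough? Would any degree of caution have prevented this? These questions arise naturally in the framework of Ben-Michael, Imai and Jiang (2024), hereafter BIJ. They assign a gain $u_g$ to a useful treatment and a loss $u_l$ to a harmful one. The resulting expected utility is not identified, so they derive three minimax policies, relative to never treating, to always treating, and to an oracle. They study one decision with a binary outcome, and leave the ratio $\lambda=u_l/u_g$ to the decision maker.

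In this paper, we apply these policies repeatedly, to ordered outcomes. A *spiral* is a sequence of approved switches whose last treatment is stochastically no better than its first. Table 1 gives the values of $\lambda$ from which spirals are impossible. Every entry is sharp.

| Policy | Binary outcome | Ordered outcome, counting patients | Ordered outcome, all monotone subadditive measures |
|---|---|---|---|
| Minimax loss relative to never treating | at most $1$ | $1$ | $1+\sqrt2$ |
| Minimax regret | at most $1$ | $3$ | $4$ |
| Assume independent potential outcomes | at most $1$ | $3$ | $4$ |
| Minimax loss relative to always treating | $1$ | $\infty$ | $\infty$ |
| Oracle | $1$ | $\infty$ | $\infty$ |

*Table 1: The smallest $\lambda$ that rules out spirals. Entries marked "at most" are upper bounds included for comparison, and are the only ones for which we do not claim sharpness.*

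The last column is our main result. Its constants do not depend on the number of outcome levels, the length of the sequence, or the shape of the utility. Below each finite constant there is a spiral that harms every patient with certainty. In particular, when $\lambda<1+\sqrt2$ this can happen even though each switch has positive expected utility under *every* joint distribution consistent with the data.

**Related Literature.** The coherence of counterfactual utilities is under debate. Gelman and Mikhaeil (2025) warn of money pumps, and Sawant and Stensrud (2026) show that counterfactual harm can rank treatments intransitively. Koch, Imai and Strzalecki (2026) restore the von Neumann–Morgenstern axioms on the space of potential outcomes, and study when the induced choices among realized outcomes are transitive. Koch and Imai (2025) show that minimax regret is menu dependent here, and suggest minimax loss relative to a baseline. To our knowledge, this literature does not determine how much asymmetry eliminates cycles, or show that a universal amount exists.

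Other work extends one-time decisions beyond binary outcomes. Zhang, Luo and He (2026) learn minimax regret policies for ordinal outcomes, and Ben-Michael (2025) estimates bounds of the kind that we take as given. Scauda, Freidling and Zhao (2026) optimize a single transition from a baseline under a constraint on worst-case harm. They too require harm to be subadditive.

The closest mathematical results concern nontransitive dice. In a cycle of independent random variables, the smallest probability of beating the predecessor can approach $3/4$ but cannot exceed it (Usiskin, 1964; Trybuła, 1965; Komisarski, 2021). Demler and Demler (2023) apply this theory to the win ratio. In the absence of ties, the entry $3$ in the third row of Table 1 is this classical theorem. Our results allow unknown dependence, ties, and wins weighted by their size. Our first construction adapts the two-valued dice of that literature, including Efron's (Gardner, 1970), and our counting bound starts from its median argument.

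Finally, the theory of reference dependence imposes the absence of cycles as an axiom (Munro and Sugden, 2003; Sugden, 2003; Sagi, 2006). Proposition 3.1 is the standard form of such a condition. Our independence rule evaluates the gain–loss term of Kőszegi and Rabin (2006).

**Paper outline.** Section 2 defines the utilities and reviews the minimax policies. Section 3 states the thresholds. Section 4 considers covariates, Section 5 gives a numerical illustration, and Section 6 concludes. Proofs are in the supplement.

## 2 Preliminaries

### 2.1 Notation and assumptions

Treatments $t=0,1,\dots,T$ have potential outcomes $Y(t)$ in a compact set $\mathcal Y\subset\mathbb R$, where larger values are better. The set may be finite. We assume that the marginal distributions $P_t$ are identified, for example by randomized trials, and that nothing is known about the joint distribution. Until Section 4, all distributions may be read as conditional on a fixed covariate value.

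We write $Q\preceq P$ if $Q((y,\infty))\le P((y,\infty))$ for all $y$. The point mass at $y$ is $\delta_y$, and $x^{\pm}=\max\{\pm x,0\}$.

### 2.2 Asymmetric counterfactual utilities for ordered outcomes

Let $g(y,y')$ measure how much better $y'$ is than $y$. We call $g$ a *gap* if it satisfies the following condition, which we maintain throughout.

**Assumption 1 (Monotonicity and subadditivity).** The function $g:\mathcal Y^2\to[0,\infty)$ is Borel, $g(y,y')=0$ for $y\ge y'$, and for $y\le y'\le y''$,
$$\max\{g(y,y'),g(y',y'')\}\le g(y,y'')\le g(y,y')+g(y',y'').$$

Normalize $u_g=1$ and $u_l=\lambda>0$. For a patient with outcome $y_0$ under the standard of care and $y_1$ under the new treatment, the utility of switching is
$$u(y_1,y_0)=g(y_0,y_1)-\lambda\,g(y_1,y_0).$$
We call $g(y_0,y_1)$ the benefit and $g(y_1,y_0)$ the harm.

The *counting gap* $g(y,y')=\mathbb 1\{y<y'\}$ assigns $1$ to a useful treatment and $-\lambda$ to a harmful one, as in BIJ. Assumption 1 also covers $g(y,y')=\phi(\{v(y')-v(y)\}^+)$ for any nondecreasing $v$ and any nondecreasing concave $\phi$ with $\phi(0)=0$. Sums of gaps are gaps. We omit treatment costs, because a nonnegative cost only removes approvals and so preserves our guarantees.

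### 2.3 Minimax policies: A review

Let $L(P,Q)$ and $U(P,Q)$ be the infimum and supremum of $\mathbb E[u(Y_1,Y_0)]$ over all couplings of $Y_0\sim P$ and $Y_1\sim Q$. For $\alpha\in[0,1]$, the *$\alpha$-rule* approves the switch from $P$ to $Q$ if
$$S_\alpha(P,Q)\equiv\alpha L(P,Q)+(1-\alpha)U(P,Q)>0.$$
This is the criterion of Hurwicz (1951). Up to tie-breaking, it contains the three unconstrained policies of BIJ:

- Relative to never treating, switching has worst-case loss $-L$ and staying has loss $0$. This gives $\alpha=1$.
- Relative to always treating, the losses are $0$ and $U$. This gives $\alpha=0$.
- Relative to the oracle, they are $L^-$ and $U^+$. This gives the minimax regret policy, $\alpha=1/2$.

Other values of $\alpha$ weight the two regrets unequally, as in Tetenov (2012). We also consider the *independence rule*, whose score $S_{\rm ind}(P,Q)$ is the expected utility under the product coupling. With the counting gap, it approves a switch when the win ratio exceeds $\lambda$.

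## 3 Repeated policy choice with asymmetric counterfactual utilities

A **spiral** for a rule is a sequence $P_0,\dots,P_T$, with $T\ge1$, such that the rule approves every switch from $P_t$ to $P_{t+1}$ and yet $P_T\preceq P_0$. Every cycle is a spiral. A spiral is **total** if $P_0=\delta_y$ and $P_T=\delta_{y'}$ with $g(y',y)>0$, so that every patient ends up harmed. All scores are nonincreasing in $\lambda$, so a spiral remains one when $\lambda$ is lowered.

### 3.1 The oracle policy

We begin with a benchmark. Let $D(g)\in[0,\infty]$ be the smallest $\lambda$ such that $\sum_{i=1}^n u(y_i,y_{i-1})\le0$ for every sequence of outcomes with $y_n=y_0$.

**Proposition 3.1 (Oracle threshold).**

(a) If $\lambda\ge D(g)$, no rule that requires $U>0$ for approval has a spiral.

(b) If $\lambda<D(g)$, some population has a cycle of treatments in which every switch has positive true expected utility. The $0$-rule approves this cycle.

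(c) If $|\mathcal Y|=K$, then $D(g)\le K-1$, with equality for the counting gap. On an interval, $D(g)=\infty$ for the counting gap and for $\{(y'-y)^+\}^\beta$ with $0<\beta<1$.

Taking $K=2$ shows why the issue does not arise for a harm-averse decision maker with binary outcomes. As the outcome scale is refined, however, the oracle can need unbounded asymmetry.

### 3.2 Sharp thresholds under partial identification

Any positive weight on the worst case changes this conclusion. Define $\Lambda({\rm ind})=4$ and
$$\Lambda(\alpha)=\begin{cases}2/\alpha, & 0<\alpha\le 2/3,\\[4pt] \dfrac{1+\alpha+\sqrt{\alpha^2+6\alpha+1}}{2\alpha}, & 2/3\le\alpha\le1.\end{cases}$$
The second expression is the positive root of $(\lambda-1)(\alpha\lambda-1)=2$. The two branches meet at $\Lambda(2/3)=3$.

**Theorem 3.2 (Universal thresholds).** Consider the $\alpha$-rule with $\alpha\in(0,1]$, or the independence rule, and let $\Lambda$ be its constant.

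(a) If $\lambda\ge\Lambda$, the rule has no spiral, for any outcome set and any gap.

(b) If $\lambda<\Lambda$, then for some gap the rule has a total spiral in which each distribution has at most two support points.

In particular, the threshold is $1+\sqrt2$ for minimax loss relative to never treating, and $4$ for minimax regret.

The usual way to exclude cycles is to find a standard utility $v$ whose mean rises at every approved switch. No such $v$ need exist here. With the counting gap on $[0,1]$, it would have to be strictly increasing. Yet for fixed $\varepsilon<1/(1+\lambda)$, every rule approves moving from $\delta_y$ to $(1-\varepsilon)\delta_{y'}+\varepsilon\delta_0$ whenever $y'>y$. This lowers the mean of $v$ if $y>0$ is a continuity point of $v$ and $y'$ is close to $y$.

Our proof instead scores each outcome by its signed gap from a center of the *initial* distribution. It then shows that no approved switch can take a suitable average of this score from nonnegative to nonpositive. The ordinary mean works for $\alpha\le2/3$. More cautious rules need a rank-dependent average.

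The two branches of $\Lambda$ come from two kinds of spiral. In the first, most patients improve slightly at each step while a few fall a long way. In the second, almost everyone falls within two steps. Rare extreme outcomes offset the loss at those steps, and are phased in beforehand and out afterwards.

BIJ leave stochastic policies to future work, and the theorem covers these too. When $L<0<U$, worst-case regret is minimized by switching with probability $\rho=U/(U-L)$ (Manski, 2007). Otherwise, set $\rho=\mathbb 1\{U>0\}$.

**Corollary 3.3 (Stochastic minimax regret policy).** Let $\lambda>1+\sqrt2$. Every sequence $P_0,\dots,P_T$ with $T\ge1$ and $P_T\preceq P_0$ contains a switch for which
$$\rho\le\max\left\{\frac2\lambda,\ \frac{\lambda+1}{\lambda(\lambda-1)}\right\}.$$
No smaller bound holds for all gaps.

### 3.3 Counting patients helped and harmed

For the direct extension of the utility in BIJ, less asymmetry is needed.

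**Theorem 3.4 (Thresholds for the counting gap).** Let $g$ be the counting gap on an interval. For $\alpha\in(0,1]$, the $\alpha$-rule has no spiral if $\lambda\ge2/\alpha-1$, and has a total spiral otherwise. The same holds for the independence rule with threshold $3$.

The distributions may have common atoms, so the guarantees apply to ordinal scales with ties.

## 4 Covariates and constrained policy classes

An unconstrained individualized policy applies its rule separately at each covariate value. Theorem 3.2 then holds within every stratum. If $\lambda\ge\Lambda$, no stratum that has changed treatment ends with a conditional distribution dominated by its initial one.

A constrained policy may have to make one decision for several strata. It is natural to compute the bounds within strata and then aggregate, since this makes them sharper. Doing so can destroy the guarantee.

**Proposition 4.1 (Covariate-assisted bounds).** For every $\lambda$, there are a gap and a population with a binary covariate $X$ such that the following holds. If the bounds condition on $X$ and the policy must be constant, then all three minimax policies approve a cycle.

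When BIJ restrict a policy to a subset $V$ of the covariates, they compute the bounds given $V$ alone and use the other covariates to adjust for confounding. This gives up sharpness. Our results supply a reason for it: if the policy is otherwise unconstrained, Theorem 3.2 then applies at each value of $V$.

## 5 Illustration with an ordinal scale

Table 2 realizes the opening story on a hypothetical eight-point scale with the counting gap. The distributions follow the pattern of Efron's dice.

| Treatment | Outcome distribution | Probability of harm from the switch | $[L,U]$ at $\lambda=1.5$ |
|---|---|---|---|
| 0 | $\delta_5$ | | |
| 1 | $\frac13\delta_1+\frac23\delta_6$ | $1/3$ | $[1/6,\,1/6]$ |
| 2 | $\frac12\delta_2+\frac12\delta_7$ | $[1/6,\,1/2]$ | $[-1/4,\,7/12]$ |
| 3 | $\frac23\delta_3+\frac13\delta_8$ | $[1/6,\,1/2]$ | $[-1/4,\,7/12]$ |
| 4 | $\delta_4$ | $1/3$ | $[1/6,\,1/6]$ |

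*Table 2: A total spiral for the minimax regret policy.*

Each range of harm probabilities has midpoint $1/3$. The minimax regret policy therefore approves all four switches for every $\lambda<2$, and every patient drops from 5 to 4. For comparison, BIJ vary $\lambda$ over $[0.5,2]$ in their application. The minimax loss policy relative to never treating rejects the second switch for every $\lambda\ge1$.

Spirals remain short near the threshold of $3$. Extend the table to $2k$ switches, giving the low outcome probability $x_t=(1-2^{-t})/(2-2^{1-k})$ for $t\le k$, and $x_{2k-t}=1-x_t$. The probability of harm ranges from $x_{t+1}-x_t$ to $\min\{x_{t+1},1-x_t\}$, with midpoint $1/(4-2^{2-k})$. Hence $2k$ switches suffice whenever $\lambda<3-2^{2-k}$.

## 6 Discussion

The ratio $u_l/u_g$ expresses an ethical position, but it also determines whether repeated decisions can undo themselves. We found the exact ratio that prevents this for each minimax policy. Excluding spirals is a minimal requirement. It does not imply that the direct switch from the first treatment to the last would be approved.

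Several questions remain. First, Theorem 3.2 is sharp over the class of gaps, and a particular utility may need less asymmetry. For example, the utility $y_1-y_0-u_l\mathbb 1\{y_1<y_0\}$, which BIJ suggest for continuous outcomes, is bounded by $y_1-y_0$ and never spirals. We do not know the exact thresholds for power gaps. Second, our results concern population distributions. They apply to estimates if one estimate per treatment is reused in every comparison, but re-estimating the control arm in each trial needs further analysis. Finally, it would be useful to know which constrained policy classes keep a finite threshold.

# Supplement

## A Additional results

**Subadditivity cannot be dropped.** On $[0,6]$, let $g(y,y')=\mathbb 1\{y'-y>1\}$, which ignores small changes. It satisfies all of Assumption 1 except subadditivity. Fix $\lambda$ and let
$$P_j=(1-\varepsilon_j)\delta_{4-j}+\varepsilon_j\delta_6\quad(0\le j\le4),\qquad P_5=\delta_2,$$
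where $\varepsilon_0=0$ and $\varepsilon_j=\varepsilon(\lambda+2)^j$ for $j\ge1$. The first four switches have $L\ge\varepsilon_{j+1}-(1+\lambda)\varepsilon_j>0$. The last has $L=1-(1+\lambda)\varepsilon_4$, which is positive for small $\varepsilon$. So every rule has a total spiral at every $\lambda$.

## B Proofs and derivations

For real $A$ and $B$, define
$$G(A,B)=A^-+B^+,\qquad H(A,B)=\max\{A^+-B^+,\ B^--A^-,\ 0\}.$$
For bounded random variables $A$ and $B$, the mean $\mathbb EG$ depends only on the marginals. Let $\overline H$ and $\underline H$ be the supremum and infimum of $\mathbb EH$ over couplings.

Call $W:[0,1]\to[0,1]$ a *weighting function* if it is nondecreasing and 1-Lipschitz with $W(0)=0$. Define
$$\Phi_W(A)=\int_0^\infty\big[W\{\Pr(A>s)\}-W\{\Pr(A<-s)\}\big]\,ds.$$
This has the form used in cumulative prospect theory (Tversky and Kahneman, 1992). It is monotone in stochastic order and satisfies $\Phi_W(-A)=-\Phi_W(A)$ and $|\Phi_W(A)-\Phi_W(A')|\le\mathbb E|A-A'|$. When $W$ is the identity, it is the mean.

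### B.1 Main results

**Proof of Proposition 3.1.** (a) We use the potential construction of Rockafellar (1966). Let $v(y)$ be the supremum of $\sum_i u(y_i,y_{i-1})$ over finite sequences from $\min\mathcal Y$ to $y$. Closing each sequence shows that $0\le v(y)\le\lambda g(\min\mathcal Y,y)$. Extending it by one step shows that $u(y',y)\le v(y')-v(y)$. Hence $v$ is nondecreasing and $U(P,Q)\le\mathbb E_Qv-\mathbb E_Pv$. Approved switches strictly increase the mean of $v$, which rules out $P_T\preceq P_0$.

(b) Take a closed sequence $y_0,\dots,y_n=y_0$ with positive total utility. Let $J$ be uniform on $\{0,\dots,n-1\}$ and put $Y(t)=y_{(J+t)\bmod n}$. Every switch has positive expected utility, so $U>0$, and $Y(n)=Y(0)$.

(c) Let $v(y)$ be the sum of the gaps between consecutive levels up to $y$. For $y<y'$, Assumption 1 gives $g(y,y')\le v(y')-v(y)\le(K-1)g(y,y')$. At $\lambda=K-1$ we thus have $u(y_1,y_0)\le v(y_1)-v(y_0)$, so $D(g)\le K-1$. For the lower bounds, climb in $n$ steps and fall back in one. The ratio of total benefit to total harm is $n$ for the counting gap. With equal steps, it is $n^{1-\beta}$ for the power gap. ∎

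**Proof of Theorem 3.2(a).** It suffices to take $\lambda=\Lambda$. For $\alpha\ge2/3$, use the weighting function $W$ of Lemma B.3 with $\theta=(\lambda-1)/2\in[1/\sqrt2,1]$. The equation $(\lambda-1)(\alpha\lambda-1)=2$ shows that the constants of that lemma are $\mu=\alpha\lambda$ and $\nu=(1-\alpha)\lambda$. For $\alpha\le2/3$, use $\theta=1$, so that $\alpha\lambda=2=\mu$ and $(1-\alpha)\lambda\ge1=\nu$. For the independence rule, let $W$ be the identity.

Suppose that $P_0,\dots,P_T$ is a spiral. Apply Lemma B.1 to $P_0$ to obtain a function $a$, and let $\phi_t=\Phi_W(a(Y_t))$ with $Y_t\sim P_t$. Then $\phi_0=0$, and $\phi_T\le0$ by monotonicity. So $\phi_t\ge0\ge\phi_{t+1}$ for some $t$. Put $A=a(Y_t)$ and $B=a(Y_{t+1})$. By Lemma B.1,
$$u(Y_{t+1},Y_t)\le G(A,B)-\lambda H(A,B).$$
Every coupling of $A$ and $B$ lifts to one of $Y_t$ and $Y_{t+1}$, by drawing each outcome from its conditional law given its score. Therefore
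$$S_\alpha(P_t,P_{t+1})\le\mathbb EG-\alpha\lambda\overline H-(1-\alpha)\lambda\underline H\le0$$
by Lemma B.3. Likewise, $S_{\rm ind}(P_t,P_{t+1})\le0$ by Lemma B.4. This switch is not approved, a contradiction. ∎

**Proof of Theorem 3.2(b).** *First construction: $\alpha\le2/3$ and independence.* Let $T$ be even, $l_t=t/(2T)$, and
$$P_t=\frac tT\,\delta_{l_t}+\Big(1-\frac tT\Big)\delta_{1+l_t},\qquad 0\le t\le T.\tag{B.1}$$
Then $P_0=\delta_1$ and $P_T=\delta_{1/2}$. A coupling of $P_t$ and $P_{t+1}$ is determined by the probability $\gamma$ of moving from the high point to the low point. This is the only harmful move, and the other three are strict improvements. The move from low to high has probability $\gamma-1/T$. The range of $\gamma$ is from $1/T$ to $\min\{1-t/T,(t+1)/T\}\le1/2$. Under independence, $\gamma\le(1+1/T)^2/4$.

Take the gap $g(y,y')=\lceil(y'-y)^+\rceil$ on $[0,2]$. The move from low to high has size $2$ and the others have size $1$. The expected utility is thus $1-1/T-\lambda\gamma$, and
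$$S_\alpha\ge1-\frac1T-\lambda\Big(\frac\alpha2+\frac1T\Big),\qquad S_{\rm ind}\ge1-\frac1T-\frac\lambda4\Big(1+\frac1T\Big)^2.$$
For large $T$, these are positive when $\lambda<2/\alpha$ and $\lambda<4$, respectively.

*Second construction: $\alpha\ge2/3$.* We may assume that $1/\alpha<\lambda<\Lambda(\alpha)$. Then we can choose $b$ with
$$\frac{\lambda-1}2<b<\frac1{\alpha\lambda-1}.$$
On $[-2,2]$, let $g(y,y')=1$ if $-1\le y<y'\le1$, and let $g(y,y')=M$ for all other $y<y'$. This is a gap for $M\ge1$. For $1\le j\le k$, put $l_j=-1+j/(2k)$, $e_j=1+j/k$ and $b_j=b(k-j)/(k-1)$. For $M>b$, define
$$P_0=\tfrac12\delta_{-1}+\tfrac12\delta_1,\qquad P_j=\Big(1-\frac{b_j}M\Big)\delta_{l_j}+\frac{b_j}M\delta_{e_j}.$$
Let $P_{-j}$ be the reflection of $P_j$ about zero. The sequence $P_{-k},\dots,P_k$ runs from $\delta_{1/2}$ to $\delta_{-1/2}$. Since $u(y_1,y_0)=u(-y_0,-y_1)$, it suffices to check the switches from $P_j$ with $j\ge0$.

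From $P_0$ to $P_1$, every coupling has expected benefit at least $b+1/2-b/M$ and expected harm at most $1/2$. The score is positive for large $M$, because $b>(\lambda-1)/2$.

From $P_j$ to $P_{j+1}$ with $j\ge1$, every coupling has expected benefit at least $b_{j+1}+1-2b/M$ and expected harm at most $b_j$. The comonotone coupling has expected harm $b_j-b_{j+1}=b/(k-1)$. Hence
$$S_\alpha\ge1-(\alpha\lambda-1)b-\frac{2b}M-\frac{(1+\lambda)b}{k-1},$$
which is positive for large $k$ and $M$. ∎

**Proof of Corollary 3.3.** For $\alpha\in(0,1)$, we have $\rho>\alpha$ if and only if $S_\alpha>0$. The function $\Lambda$ is strictly decreasing, and the stated bound is the solution $\alpha$ of $\Lambda(\alpha)=\lambda$. Apply Theorem 3.2(a) at this value, and Theorem 3.2(b) at each smaller one. ∎

**Proof of Theorem 3.4.** With the counting gap, a switch in (B.1) has expected utility $1-(1+\lambda)\gamma$. For large $T$, the bounds on $\gamma$ give a total spiral when $(1+\lambda)\alpha<2$, or when $\lambda<3$ under independence. The construction can be rescaled to any interval.

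Now let $\lambda$ equal the threshold and suppose that there is a spiral. If some coupling has probability of harm at least $1/2$, then
$$S_\alpha\le\alpha(1-\lambda)/2+1-\alpha=0.\tag{B.2}$$
Suppose that the incumbent has mass at least $1/2$ on an upper half-line, and the challenger has mass at least $1/2$ on its complement. Then (B.2) applies. The product coupling has probability of harm at least $1/4$, so $S_{\rm ind}\le0$ as well. Neither rule approves such a switch.

Let $z$ be a median of $P_0$, and put $n_t=P_t(Y<z)$ and $p_t=P_t(Y>z)$. By the last paragraph, $n_t\le1/2$ implies $n_{t+1}<1/2$, and $p_{t+1}\le1/2$ implies $p_t<1/2$. Since $n_0\le1/2$ and $p_T\le p_0\le1/2$, all of these numbers are at most $1/2$. Since $p_T-n_T\le p_0-n_0$, some switch fails to increase $p_t-n_t$. Relabel its indices as $0$ and $1$, so that
$$n_0+p_1\le p_0+n_1.\tag{B.3}$$
A patient can benefit only if $Y_0<z$ or $Y_1>z$.

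For the $\alpha$-rule, let $\zeta$ be uniform on $(0,1)$. Take $Y_0$ at quantile $\zeta$ and $Y_1$ at quantile $\zeta+1/2 \pmod 1$. When $\zeta>1/2$ we have $Y_0\ge z\ge Y_1$. One of these inequalities is strict if $\zeta>1-p_0$ or $\zeta<1/2+n_1$. So the probability of harm is at least $\min\{1/2,\,p_0+n_1\}$. Either (B.2) applies, or
$$S_\alpha\le n_0+p_1-\alpha\lambda(p_0+n_1)\le0,$$
using (B.3) and $\alpha\lambda=2-\alpha\ge1$.

Under independence, the probability of benefit is at most $n_0+p_1-n_0p_1$. The probability of harm is at least $p_0+n_1-p_0p_1-p_0n_1-n_0n_1$. Adding twice the slack in (B.3) gives
$$S_{\rm ind}\le3(p_1p_0+p_0n_1+n_1n_0)-n_0p_1-(p_1+p_0+n_1+n_0).$$
The right side is multilinear, so it suffices to check the vertices of $[0,1/2]^4$. It vanishes when none or all of the coordinates equal $1/2$. When $j\in\{1,2,3\}$ of them do, it is at most $3(j-1)/4-j/2\le0$. For both rules the switch is not approved, a contradiction. ∎

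**Proof of Proposition 4.1.** On $[0,2]$, use the gap
$$g(y,y')=(\lambda+1)(\min\{y',1\}-\min\{y,1\})^++\mathbb 1\{y'>\max(y,1)\}.$$
Let $X$ be a fair coin, and let each potential outcome be a function of $X$. A treatment is then a pair of outcomes. The conditional bounds coincide, so each minimax policy switches when the true expected utility is positive.

The switch from $(0,2)$ to $(1,1)$ has expected utility $1/2$. Take $n>\lambda(\lambda+1)$ and continue through $(1-j/n,\,1+j/n)$ for $j=1,\dots,n$. Each of these switches has expected utility $\{1-\lambda(\lambda+1)/n\}/2>0$, and the last returns to $(0,2)$. ∎

### B.2 Auxiliary lemmas

The first lemma centers a distribution in the manner of an M-estimator of location (Huber, 1964).

**Lemma B.1.** For every gap $g$, weighting function $W$ and outcome $Y\sim P$, there is a bounded nondecreasing $a:\mathcal Y\to\mathbb R$ with $\Phi_W(a(Y))=0$ such that, for all $y_0$ and $y_1$,
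$$g(y_0,y_1)\le G(a(y_0),a(y_1)),\qquad g(y_1,y_0)\ge H(a(y_0),a(y_1)).\tag{B.4}$$

*Proof.* We may take $\mathcal Y$ to be an interval, since $g$ extends to its convex hull by rounding outcomes down to $\mathcal Y$. Assumption 1 implies $g(y,y'')\le g(y,y')+g(y',y'')$ for triples in any order.

Define $a_z(y)=g(z,y)-g(y,z)$. It is bounded, nondecreasing in $y$ and nonincreasing in $z$. Its positive and negative parts are $g(z,\cdot)$ and $g(\cdot,z)$. So (B.4) for $a_z$ consists of three triangle inequalities:
$$g(y_0,y_1)\le g(y_0,z)+g(z,y_1),$$
$$g(z,y_0)\le g(z,y_1)+g(y_1,y_0),\qquad g(y_1,z)\le g(y_1,y_0)+g(y_0,z).$$
The one-sided limits $a_{z-}$ and $a_{z+}$ inherit (B.4). Neither has a sign strictly opposite to that of $a_z$ at any point. In a convex combination of $a_z$ with either limit, positive and negative parts therefore combine linearly, and (B.4) still holds.

The function $f(z)=\Phi_W(a_z(Y))$ is nonincreasing, with $f(\min\mathcal Y)\ge0\ge f(\max\mathcal Y)$. Let $z=\sup\{z':f(z')\ge0\}$. If $f(z)=0$, take $a=a_z$. If $f(z)>0$, then $z<\max\mathcal Y$, and $\Phi_W(a_{z+}(Y))\le0$ by bounded convergence. By continuity, some convex combination of $a_z$ and $a_{z+}$ works. If $f(z)<0$, use $a_{z-}$ in the same way. ∎

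In the remaining lemmas, $A$ and $B$ are bounded, $r=\Pr(A>0)$, $\bar r=1-r$ and $q=\Pr(B<0)$. For $s>0$, we suppress $s$ and write
$$p_0=\Pr(A>s)\le r,\qquad n_0=\Pr(A<-s)\le\bar r,$$
$$n_1=\Pr(B<-s)\le q,\qquad p_1=\Pr(B>s)\le1-q.$$

**Lemma B.2.** We have $\mathbb EG=\int_0^\infty(n_0+p_1)\,ds$. Under any coupling, $\mathbb EH=\int_0^\infty\ell\,ds$, where
$$\ell=p_0+n_1-\Pr(A>s,B>s)-\Pr(A<-s,B<-s)-\Pr(A>s,B<-s).$$
Moreover, $\underline H\ge\max\{0,\int_0^\infty(n_1-n_0)\,ds\}$.

*Proof.* The first claim is the tail formula for a mean. The last follows from $H\ge(B^--A^-)^+$. For the second, the sets $\{s>0:B\le s<A\}$ and $\{s>0:B<-s\le A\}$ have lengths $(A^+-B^+)^+$ and $(B^--A^-)^+$. If both are nonempty, then $B<0<A$ and they are nested. Their union thus has length $H$. Apply Fubini's theorem and inclusion–exclusion. ∎

**Lemma B.3.** For $\theta\in[1/\sqrt2,1]$, define
$$\mu=1+\frac1\theta,\qquad\nu=2\theta-\frac1\theta,\qquad w=\frac\theta{1+2\theta}.$$
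Write $\tilde x=\min\{x,1-w\}$ and let $W(x)=\nu x+(1-\nu)\tilde x$. If $\Phi_W(A)\ge0\ge\Phi_W(B)$, then
$$\mathbb EG\le\mu\overline H+\nu\underline H.$$

*Proof.* We have $0\le\nu\le1$ and $w\le1/3$. Direct calculation gives
$$\mu+\nu=1+2\theta,\qquad\mu w=1-w,\qquad(1-\nu)(1-w)=\theta-\nu=\frac{\mu-1-\nu}2,$$
$$1+\nu\le2\theta,\qquad 2\theta(1-w)\ge1.$$
The function $W$ is concave with $W(x)\le x$. It equals $x$ for $x\le1-w$, and $\theta-\nu(1-x)$ for $x\ge1-w$. Also,
$$(1+\nu)x+\theta-\nu\le\mu W(x)\qquad\text{for }1/2\le x\le1,\tag{B.5}$$
because equality holds at both endpoints.

Replacing $(A,B)$ by $(-B,-A)$ preserves $G$, $H$ and the hypothesis, and swaps $r$ and $q$. So assume that $r\le q$. We will choose a coupling and constants $\kappa,\kappa'\ge0$ and $\omega\in\{0,\nu\}$, none depending on $s$, such that for all $s>0$,
$$F\equiv n_0+p_1-\mu\ell-\omega(n_1-n_0)+\kappa\{W(p_0)-W(n_0)\}+\kappa'\{W(n_1)-W(p_1)\}\le0.$$
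Integrating and using Lemma B.2 then gives
$$\mathbb EG-\mu\overline H-\nu\underline H\le-\kappa\Phi_W(A)+\kappa'\Phi_W(B)\le0.$$
In each coupling, we first couple the indicators of $\{A>0\}$ and $\{B<0\}$. We then draw $A$ and $B$ independently, each from its law given its own indicator.

*Case 1: $q\le w$.* Make the two events disjoint, and take $\omega=0$ and $\kappa=\kappa'=\mu$. Then $\ell=p_0+n_1-p_0p_1/(1-q)-n_0n_1/\bar r$, so
$$F=\Big[\frac{n_0}{\bar r}(\bar r+\mu n_1)-\mu W(n_0)\Big]+\Big[\frac{p_1}{1-q}(1-q+\mu p_0)-\mu W(p_1)\Big].$$
Since $n_1\le w$ and $\bar r\ge1-w$, we have $\mu n_1\le1-w\le\theta-\nu+\nu\bar r$. By (B.5), $\bar r+\mu n_1\le\mu W(\bar r)$. By concavity, $(n_0/\bar r)W(\bar r)\le W(n_0)$. So the first bracket is nonpositive. The second is too, because $p_0\le w$ and $1-q\ge1-w$.

*Reduction for $q>w$.* Couple so that $\{A>0\}\subseteq\{B<0\}$, and take $\omega=\nu$ and $\kappa'=1$. Put $\eta=n_1/q$ and $\xi=n_0/\bar r$, with $\xi=0$ if $\bar r=0$. Then
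$$\ell=p_0+\eta\{r-p_0+(q-r)(1-\xi)\}.$$
Here $W(p_1)=p_1$, because $p_1<1-w$. Using $W(p_0)\le p_0$,
$$F\le(1+\nu)\bar r\xi-\kappa W(\bar r\xi)-(\mu-\kappa)p_0+(1-\nu)\tilde n_1-\mu\eta\{r-p_0+(q-r)(1-\xi)\}.$$
The right side is affine in $p_0\in[0,r]$ and convex in $\xi\in[0,1]$, so it suffices to check the four corners. At $p_0=\xi=0$ it equals $(1-\nu)\tilde n_1-\mu n_1\le0$. With $C=(1+\nu)\bar r-\kappa W(\bar r)$, the other three values are
$$\begin{aligned}F_1&=(1-\nu)\tilde n_1-\mu\eta(q-r)-(\mu-\kappa)r,\\ F_2&=C+(1-\nu)\tilde n_1-\mu\eta r,\\ F_3&=C+(1-\nu)\tilde n_1-(\mu-\kappa)r.\end{aligned}$$

*Case 2: $q>w$ and $r\ge1/2$.* Take $\kappa=1+\nu$, so that $C=0$. We have $(1-\nu)\tilde n_1\le\theta-\nu\le(\mu-\kappa)r$, which gives $F_1,F_3\le0$. Since $\mu r\ge1$ and $\tilde n_1\le\eta$, also $F_2\le0$.

*Case 3: $q>w$ and $r<1/2$.* Take $\kappa=\min\{\mu,\,2\theta\tilde q/r\}$, with $\kappa=\mu$ if $r=0$. Using $\eta\ge\tilde n_1/q$,
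$$(1-\nu)\tilde n_1-\mu\eta(q-r)\le\frac{\tilde n_1}q(\mu r-2\theta q)\le(\mu r-2\theta\tilde q)^+=(\mu-\kappa)r.$$
Thus $F_1\le0$. If $\kappa=\mu$, then $F_2$ and $F_3$ are at most $C+\theta-\nu$, which is nonpositive by (B.5).

It remains to treat $\kappa=2\theta\tilde q/r<\mu$. Put $x_0=\max\{r,w\}<1/2$, so that $\tilde q\in[x_0,1-w]$. We have
$$\kappa W(\bar r)\ge\frac{2\theta x_0(1-x_0)}r\ge2\theta\bar r\ge(1+\nu)\bar r,$$
so $C\le0$. Also $\mu r>2\theta\tilde q\ge2\theta(1-w)q\ge q$, so $\mu\eta r\ge n_1$. Hence $F_2\le0$.

Finally, $F_3\le\psi(\tilde q)$, where
$$\psi(x)=(1+\nu)\bar r+(1-\nu)x-\mu r-\{W(\bar r)-r\}\min\{\mu,\,2\theta x/r\}.$$
This function is convex, because $W(\bar r)>r$. It therefore suffices to check $x=x_0$ and $x=1-w$. If the minimum equals $\mu$ at one of these points, then $\psi\le0$ there by (B.5). Otherwise it equals $2\theta x/r$, and there are three possibilities.

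- If $x=r\ge w$, then $W(\bar r)=\bar r$ and $\psi(r)=(1+\nu-2\theta)\bar r\le0$.
- If $x=w>r$, then $W(\bar r)=\theta-\nu r$. Thus $\psi(w)$ equals $-(2+2\theta)r-2\theta^2w/r$ plus a term free of $r$. On $(0,w]$, this expression has derivative in $r$ at least $4\theta^2-2\ge0$. It is therefore at most its value at $r=w$, which is $(1+\nu-2\theta)(1-w)\le0$.
- If $x=1-w$, then $2\theta(1-w)/r<\mu$ gives $r>2\theta w>w$. So $W(\bar r)=\bar r$ and $\psi(1-w)=(1-2r)\{1+\theta-2\theta(1-w)/r\}$. This is nonpositive, because $2\theta(1-w)/r>2\ge1+\theta$. ∎

**Lemma B.4.** If $A$ and $B$ are independent and $\mathbb EA\ge0\ge\mathbb EB$, then $\mathbb EG\le4\,\mathbb EH$.

*Proof.* Here $\ell=p_0+n_1-p_0p_1-n_0n_1-p_0n_1$. Therefore
$$\begin{aligned}&n_0+p_1-4\ell+(1+q)(p_0-n_0)+(1+r)(n_1-p_1)\\ &\qquad=n_0(4n_1-q)+p_1(4p_0-r)+p_0(q-3)+n_1(r-3)+4p_0n_1\\ &\qquad\le3(1-r)n_1+3(1-q)p_0+p_0(q-3)+n_1(r-3)+4p_0n_1\\ &\qquad=-2n_1(r-p_0)-2p_0(q-n_1)\le0.\end{aligned}$$
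Integrating over $s$ gives $\mathbb EG-4\,\mathbb EH+(1+q)\mathbb EA-(1+r)\mathbb EB\le0$. ∎
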